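# TraC-QCD: First-Order Optimal Measurement Costs for Quickest Change Detection over a Diffusive Baseline

Claude

*Autonomous unpublished manuscript*

***Abstract*—Lindståhl, Proutiere and Johnsson proved that a probe which schedules its own measurements can reach any mean time $\gamma$ to false alarm with fixed detection delay and fixed measurement frequency. Their theorem needs independent measurements, a least favorable distribution and subgaussian log-likelihood ratios. We consider measurements that are the sum of independent jitter and a mean-reverting diffusion with known dynamics and initial value. The jitter law changes from an arbitrary known law to an unknown member of a weakly closed set that excludes it. A fixed frequency suffices if the diffusion is absent, or if the set is bounded away from the translates of the pre-change law. One probe then has first-order minimal post-change measurement cost, among bounded-frequency probes, at every post-change law. When the diffusion is present, the minimal frequency at fixed conditional mean delay is $(\phi_*+o(1))\log^2\gamma$. The constant $\phi_*\ge0$ is explicit, and it is positive for mean shifts of Gaussian jitter. For every $\phi>\phi_*$, we also find the minimal post-change cost at frequency $\phi\log^2\gamma$, to first order.**

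## I. Introduction

Active monitoring of a network consumes the resources it is meant to protect. A good probe therefore measures sparingly until it has grounds for suspicion. The RoME-QCD scheme of Lindståhl, Proutiere and Johnsson [1] does this by switching to instantaneous bursts of measurements. Their Theorem 1 fixes the delay requirement $\beta$ and lets the mean time $\gamma$ to false alarm grow. The pre-change measurement frequency stays bounded, and at most $(\overline I^{-1}+o(1))\log(\gamma/\beta)$ measurements are taken on average after the change. Here $\overline I$ is the divergence of a least favorable post-change distribution.

That theorem treats a thousand measurements taken at one instant like a thousand taken over an hour. Network delays, however, also contain a slowly varying component, which a burst cannot average out. The conclusion of [1] asks what becomes of measurement schedules when the dependence between measurements varies with their spacing.

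We answer this question when the slow component is a diffusion, a model that contains the independent case. Our contributions are as follows. (1) We introduce TraC-QCD (Track and Confirm Quickest Change Detection), which needs no least favorable distribution and no moment condition. (2) We prove that, for compact uncertainty sets, bounded frequency survives the dependence exactly when no post-change law is a translate of the pre-change law. (3) For closed uncertainty sets, we find the limit of the minimal frequency divided by $\log^2\gamma$. Above this limit we find the first-order trade-off between frequency and post-change cost, with matching bounds at every post-change law. The guarantees of [1, Theorem 1] follow as a corollary under a weaker assumption.

## II. Related work

Lorden [4] formulated minimax quickest change detection (QCD), and Lai [5] extended the lower bounds to dependent data observed at fixed times. Our converse uses Lai's idea of changing measure on a window where false alarms are unlikely. Least favorable distributions for QCD were developed by Unnikrishnan, Veeravalli and Meyn [6] and by Liang and Veeravalli [7].

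Repeated instantaneous sequential tests come from the literature on dynamic sampling; see Assaf [8] and Yakir [9], who allows an unknown normal mean. Our bounded-frequency scheme has this form. In slotted time, Banerjee and Veeravalli [10] obtained optimality at each post-change law for certain families with a least favorable member. Robust sampling control was studied further in [11], [12]. The framework we use is that of [2] and [1]. In all these works on sampling, the observations or increments are independent. The authors of [1] later studied changes in the dynamics of Markovian on-off models [3], which is a different kind of dependence from ours.

Mean changes in correlated data have been studied for prescribed observation times. Fan et al. [13] treat autoregressive noise online, and Keshavarz, Scott and Nguyen [14] treat densely sampled Gaussian processes. Closest to our model is jump detection for a diffusion observed with noise, as in Lee and Mykland [15] and Bibinger, Hautsch and Ristig [16]. With regular noise and $n$ observations, the detectable jump size there is of order $n^{-1/4}$, which suggests the order $\log^2\gamma$. To our knowledge, the optimal constant over adaptive schedules and the trade-off with post-change cost are new.

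We borrow two further tools. Smoothing a divergence over Lévy balls is due to Zeitouni and Gutman [17]; see also Yang and Chen [18]. Bounding an action by the integral of the square root of its potential is the Modica–Mortola argument [19].

## III. Monitoring changes with dependent measurements

### A. Detection framework

A measurement at time $t_i$ returns
$$X_i=Y_{t_i}+\xi_i .$$
Given $Y$ and the past, the *jitter* $\xi_i$ has law $p_\infty$ if $t_i<\nu$ and law $p$ if $t_i\ge\nu$. The law $p_\infty$ on $\mathbb R$ is known and arbitrary. The change time $\nu\ge0$ and the law $p\in\mathcal P_0$ are unknown. The *baseline* $Y$ solves
$$dY_t=b(Y_t)\,dt+\sigma\,dW_t,\qquad Y_0=0,$$
where $W$ is a Brownian motion and $b$ and $\sigma\ge0$ are known. We require that $b(0)=0$ and that all difference quotients of $b$ lie in $[-\Theta,-\theta]$, for some $0<\theta\le\Theta$. The Ornstein–Uhlenbeck process is the basic example. For $\sigma=0$ we have $Y\equiv0$, which is the model of [1].

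**Assumption 1.** *The set $\mathcal P_0$ is nonempty and weakly closed, and $p_\infty\notin\mathcal P_0$.*

A probe selects $0\le t_1\le t_2\le\cdots$ using past measurements and an independent random seed. As in [1], several measurements may share one instant, but only finitely many may fall in a bounded interval. The alarm is raised after measurement $N$, at time $T=t_N$, with $T=\infty$ if there is no alarm. We write $\mathbb P_{\nu,p}$ and $\mathbb P_\infty$ for the laws with and without a change, and $n_\nu$ for the number of measurements before $\nu$.

### B. Performance metrics and trade-offs

Suprema over $\nu$ range over the times with $\mathbb P_\infty(T\ge\nu)>0$. The constraints are those of [1].

**Definition 1.** *A probe is $(\gamma,\beta,\mathcal P_0)$-compliant if $\mathbb E_\infty[T]\ge\gamma$ and $\sup_{\nu,\,p\in\mathcal P_0}\mathbb E_{\nu,p}[T-\nu\mid T\ge\nu]\le\beta$.*

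**Pre-change measurement frequency:** We use
$$f=\liminf_{H\to\infty}\frac{\mathbb E_\infty[\#\{i\le N:t_i\le H\}]}{\mathbb E_\infty[\min(T,H)]},$$
which equals $\mathbb E_\infty[N]/\mathbb E_\infty[T]$ when the denominator is finite. In [1], frequency is measured through $\mathbb E_\infty[\hat\tau]=\liminf_n\mathbb E_\infty[t_n/n]$. That quantity depends on how the schedule is continued after the alarm, so it is unsuitable for lower bounds. We bound both quantities for our bounded-frequency probe.

**Post-change measurement cost:** We set
$$C(p)=\sup_\nu\mathbb E_{\nu,p}[N-n_\nu\mid T\ge\nu].$$
A cost function applied to a set means its supremum over that set, as in $C(\mathcal Q)$.

Throughout, $\beta>0$ is fixed, $L=\log(\gamma/\beta)$, and asymptotics are for $\gamma\to\infty$.

## IV. Analysis and Algorithms

We first define the quantities that govern the problem. We then bound the performance of periodic schedules, present TraC-QCD with the main theorem, and evaluate the constants in two cases. The lemmas, the proposition and the theorem are proved in Appendix A.

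### A. Divergence statistics

Let $D$ be the Kullback–Leibler divergence, $d$ the Lévy metric, and $p^x$ the translate of $p$ by $x$. Define
$$K(u)=D(p_\infty\|p_\infty^u),\qquad A(x)=\Big|\int_0^x\sqrt{K(u)}\,du\Big|\in[0,\infty].$$
Informally, the baseline can move by $x$, unnoticed by a probe of frequency $f$, with probability about $\exp(-\sqrt{2f}A(x)/\sigma)$.

Let $\mathcal S=\{0\}$ if $\sigma=0$ and $\mathcal S=\mathbb R$ otherwise. Put
$$\Delta=\inf_{p\in\mathcal P_0,\,x\in\mathcal S}d(p,p_\infty^x),\qquad A_*=\inf\{A(x):p_\infty^x\in\mathcal P_0\},\qquad\phi_*=\frac{\sigma^2}{2A_*^2},$$
with $\inf\emptyset=\infty$. Let $a_0(x)=\mathbf 1\{x\notin\mathcal S\}$. For $\sigma,\phi>0$, let $a_\phi(x)=\min\{1,\sqrt{2\phi}\,A(x)/\sigma\}$. The cost coefficient at frequency level $\phi\ge0$ is
$$c_\phi(p)=\sup_{x:\,a_\phi(x)<1}\frac{1-a_\phi(x)}{D(p\|p_\infty^x)}.\tag{1}$$
In particular, $c_0(p)=1/\inf_{x\in\mathcal S}D(p\|p_\infty^x)$.

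We call $\phi$ *admissible* if either $\phi=0$ and $\Delta>0$, or $\sigma>0$ and $\phi>\phi_*$. To handle empirical laws we use the smoothed quantities
$$D_r(q)=\inf_{d(q',q)\le r}D(q'\|p_\infty),\qquad c_\phi^{[r]}(q)=\sup_{d(q',q)<r}c_\phi(q').$$
The first lemma is a form of the Zeitouni–Gutman bound.

**Lemma 1.** *For $r\in(0,1)$ and $\bar v<\infty$ there is $M$ such that, for all $n$ and $0\le v\le\bar v$, the empirical law $\hat p$ of $n$ independent draws from $p_\infty$ satisfies $\mathbb P(D_r(\hat p)\ge v)\le(n+1)^Me^{-nv}$.*

**Lemma 2.** *Let Assumption 1 hold and let $\phi$ be admissible. Then $c_\phi^{[r]}(\mathcal P_0)<\infty$ for small $r$. Let $\mathcal Q\subseteq\mathcal P_0$ be closed, and compact if $\sigma>0$ and $\phi=0$. Then $c^{[r]}_\phi(\mathcal Q)\downarrow c_\phi(\mathcal Q)$ as $r\downarrow0$.*

### B. Periodic measurement schedules

A periodic probe has $t_i=i/f$. The baseline can imitate a level shift by moving partly before $\nu$ and partly after it, which gives the following bound.

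**Proposition 1.** *Let $\sigma>0$ and $p_\infty^\mu\in\mathcal P_0$ with $\mu\ne0$. For every $x$ between $0$ and $\mu$, compliant periodic probes satisfy*
$$\liminf_{\gamma\to\infty}\frac f{L^2}\ge\frac{\sigma^2}{2\,(A(x)+A(x-\mu))^2}.$$

### C. The TraC-QCD algorithm

TraC-QCD raises an alarm when a burst is as long as (1) prescribes for the burst's own empirical law. For $\phi=0$, bursts start periodically and are usually abandoned early. For $\phi>0$, the probe tracks the baseline and starts a burst when a steady stretch ends abruptly.

Fix an admissible $\phi$, and take $\epsilon\in(0,1/4)$ small enough that $c_\phi^{[4\epsilon]}(\mathcal P_0)<\infty$. Set
$$\ell=\frac L{1-2\epsilon},\qquad n_j=\lceil j\epsilon\ell\rceil,\qquad J=1+\lceil c_\phi^{[4\epsilon]}(\mathcal P_0)/\epsilon\rceil .$$
Let $\pi$ be the stationary law of $Y$. The constants $r,\delta,R,\rho$ below do not depend on $\gamma$ and are chosen in Appendix A-E.

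**Algorithm 1: TraC-QCD**

*Subroutine* Confirm($y$), run at a single instant. For $j=1,\dots,J$:

1. Measure until the burst contains $n_j$ values. Let $\hat q_{(j)}$ be the empirical law of these values after subtracting $y$.
2. Raise the alarm if $j\epsilon\ge c_\phi^{[3\epsilon]}(\hat q_{(j)})$.

*Case $\phi=0$.* Let $m_0=\lceil6/\Delta^2\rceil$. For $k=1,2,\dots$:

1. Run Confirm(0) at time $k\beta/2$.
2. Whenever the burst reaches a size $2^im_0$, $i\ge0$, first abandon it if its empirical law is at distance less than $\Delta/2$ from $\{p_\infty^x:x\in\mathcal S\}$.

*Case $\phi>0$.* Let $h=\delta/\ell$, $m=\lceil\phi\delta\ell\rceil$, and $\hat q_k=p_\infty$ for $k\le0$. For each block $k=1,2,\dots$:

1. Take regular measurements at the times $(k-1)h+ih/m$, $1\le i\le m$. Let $\hat q_k$ be their empirical law.
2. Call $y\in r\mathbb Z$ a *reference* if $d(\hat q_{k-i},p_\infty^y)\le3r$ for all $2\le i\le R$. If a reference exists and $d(\hat q_k,\hat q_{k-2})>4r$, run Confirm with the smallest reference.
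3. (Fallback.) Store the last regular measurement of every $\lceil\ell/h\rceil$-th block. After each new group of $\lceil\ell^2\rceil$ stored values, raise the alarm if their empirical law is at distance more than $\rho/2$ from $p_\infty*\pi$.
4. Raise the alarm if $kh\ge2\gamma$.

In the main theorem, $\epsilon$ decreases to zero sufficiently slowly with $\gamma$. The probes do not depend on the set $\mathcal Q$.

**Theorem 1.** *Fix $\beta>0$ and let Assumption 1 hold.*

*(i) Suppose $\Delta>0$, which is automatic if $\sigma=0$. For every $\gamma>0$ there is a compliant TraC-QCD probe with*
$$f\le\frac{16}{\beta\Delta^2},\qquad\mathbb E_\infty[\hat\tau]\ge\frac{\beta\Delta^2}{16},\qquad C(\mathcal Q)\le(c_0(\mathcal Q)+o(1))L .$$
*The last bound holds for every compact $\mathcal Q\subseteq\mathcal P_0$, and for every closed one if $\sigma=0$.*

*(ii) Suppose $\sigma>0$ and $\phi>\phi_*$. For all large $\gamma$ there is a compliant TraC-QCD probe such that, for every closed $\mathcal Q\subseteq\mathcal P_0$,*
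$$f\le(\phi+o(1))L^2,\qquad C(\mathcal Q)\le(c_\phi(\mathcal Q)+o(1))L .$$

*(iii) Conversely, take any compliant probes along a sequence $\gamma\to\infty$, and any $p\in\mathcal P_0$.*

- *If $\sigma=0$ or $f=o(L)$, then $\mathcal P_0$ contains no $p_\infty^x$ with $x\in\mathcal S$, and $\liminf C(p)/L\ge c_0(p)$.*
- *If $\sigma,\phi>0$ and $f\le(\phi+o(1))L^2$, then $\phi\ge\phi_*$ and $\liminf C(p)/L\ge c_\phi(p)$.*

Taking $\mathcal Q=\{p\}$ shows that the upper and lower bounds match at each post-change law. For an admissible frequency level, not knowing $p$ therefore has no first-order effect on the post-change cost.

**Corollary 1.** *Let $\sigma>0$, let Assumption 1 hold, and let $f^*(\gamma)$ be the infimum of $f$ over compliant probes. Then $f^*(\gamma)/\log^2\gamma\to\phi_*$. If $\mathcal P_0$ is compact, then $f^*$ is bounded if and only if $\mathcal P_0$ contains no translate of $p_\infty$.*

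*Proof.* The limit follows from (ii) and (iii). The translates of $p_\infty$ form a closed set, so a compact set disjoint from them has $\Delta>0$. Now apply (i) and (iii). □

### D. Computing the constants

**Independent measurements:** For $\sigma=0$, part (i) gives the cost $L/D(p\|p_\infty)$ at each $p$, to first order, where [1] guarantees $L/\overline I$. The guarantees of [1] also follow without Assumption 1, with subgaussianity weakened to a variance bound. This weakening is suggested in [1] without proof.

**Corollary 2.** *Let $\sigma=0$ and $Z=\log(\overline p_0(X)/p_\infty(X))$ for some density $\overline p_0$. Suppose that $\mathbb E_p[Z]\ge\overline I>0$ and $\operatorname{Var}_p(Z)\le V<\infty$ for all $p\in\mathcal P_0$. Then there are compliant probes for all $\gamma$, with $\mathbb E_\infty[\hat\tau]$ bounded below by a positive constant and $C(\mathcal P_0)\le(\overline I^{-1}+o(1))L$.*

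*Proof.* Use $\arctan Z$, extended continuously to $Z=\pm\infty$, as the measurement. Take the weak closure of its post-change laws as the uncertainty set. For $B>\overline I$ and $U=Z-\mathbb E_p[Z]$,
$$\mathbb E_p[\min(Z,B)]\ge\overline I-\mathbb E_p[(U-B+\overline I)^+]\ge\overline I-V/(B-\overline I).$$
The integrand $\min(Z,B)$ is upper semicontinuous and bounded above, so this bound passes to the closure. Also $\mathbb E_\infty[e^{\min(Z,B)}]\le1$. By the Donsker–Varadhan inequality, letting $B\to\infty$, every law in the closure has divergence at least $\overline I$ from the pre-change law. Theorem 1(i) applies with $c_0\le1/\overline I$. □

**Mean-shifted uncertainty sets:** Let $\sigma>0$ and $p_\infty=\mathcal N(0,s^2)$. Let $\mathcal P_0$ consist of all laws with mean at least $\mu>0$ and variance at most $V$, where $V\ge s^2$. This set is closed, by uniform integrability. Here $A(x)=x^2/(2\sqrt2\,s)$. For $x\le\mu$ and $p\in\mathcal P_0$ we have $D(p\|p_\infty^x)\ge(\mu-x)^2/(2s^2)$, with equality at $p=p_\infty^\mu$. Maximizing in (1) gives
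$$\phi_*=\frac{4\sigma^2s^2}{\mu^4},\qquad c_\phi(\mathcal P_0)=\frac{2s^2}{\mu^2}\cdot\frac1{1-\sqrt{\phi_*/\phi}}\quad(\phi>\phi_*).$$
Thus any positive $\sigma$ rules out a bounded frequency for this set. The cost coefficient tends to its independent value $2s^2/\mu^2$ as $\phi\to\infty$, and diverges as $\phi\downarrow\phi_*$. By Proposition 1 with $x=\mu/2$, periodic probes asymptotically need at least four times the optimal frequency.

## V. Conclusion

Over a diffusive baseline, changes that stay away from translations can be monitored at a fixed frequency. Translations require a growing frequency, and Theorem 1 quantifies how measurements before the change substitute for measurements after it.

The optimality statements are first-order, and we have not evaluated the scheme on data. Part (ii) uses the known initial baseline, a forced alarm near time $2\gamma$, and metrics that average over the pre-change history. One case remains unresolved. If $\mathcal P_0$ contains translates but $A_*=\infty$, as for upward shifts of exponential jitter, we show only that $f^*$ is $\Omega(L)$ and $o(L^2)$.

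## Appendix A: Proofs

### A. Standard facts

**(F1)** The metric $d$ metrizes weak convergence, is translation invariant, and does not increase under convolution with a common law. If two laws have a coupling in which the variables differ by more than $r$ with probability at most $r$, their distance is at most $r$.

**(F2)** The empirical law $\hat p$ of $n$ independent draws from any $p$ satisfies $\mathbb P(d(\hat p,p)\ge r)\le2e^{-2nr^2}$. This follows from [20], since $d$ is at most the Kolmogorov distance.

**(F3)** Pinsker's inequality gives $D\ge2d^2$. Moreover, $D$ is jointly lower semicontinuous (lsc), and $D(\cdot\|p_\infty)$ has compact sublevel sets [21, Lemma 1.4.3].

The function $u\mapsto d(p_\infty,p_\infty^u)$ is continuous, vanishes only at $0$, and tends to $1$ at infinity. Hence
$$d_\eta:=\inf_{|u|\ge\eta}d(p_\infty,p_\infty^u)>0\qquad(\eta>0).$$
By (F3), $A$ is positive away from $0$ and tends to infinity with $|x|$. It is monotone on each half-line, and lsc by monotone convergence. Assumption 1 then gives $A_*>0$.

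By (F3), $D_r$ is lsc and increases to $D(\cdot\|p_\infty)$ as $r\downarrow0$. The function $c_\phi^{[r]}$ is lsc, being a supremum over open balls, so the alarm rule is measurable. From now on we drop the subscript $\phi$ from $a$ and $c$.

### B. Proof of Lemma 1

Choose a bounded interval whose complement has $p_\infty$-mass at most $e^{-(\bar v+1)/r}$. Cut the interval into finitely many cells of length at most $r$, and make the complement one more cell. Let $M$ be the number of cells, and let $\widehat D$ be the divergence between the cell masses of $\hat p$ and those of $p_\infty$. The method of types gives $\mathbb P(\widehat D\ge v)\le(n+1)^Me^{-nv}$.

Suppose $\widehat D<v$. The $\hat p$-mass $t$ of the outer cell satisfies $t(\bar v+1)/r-\log2\le\widehat D$, so $t\le r$. Rescale $p_\infty$ on each cell to obtain a law $q$ with the cell masses of $\hat p$. Then $D(q\|p_\infty)=\widehat D$, and $d(q,\hat p)\le r$ by (F1). Hence $D_r(\hat p)<v$. □

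### C. Proof of Lemma 2

Let $B$ be the closure of $\{a<1\}$. The set $\{p_\infty^x:x\in B\}$ is at positive distance from $\mathcal P_0$. For $\phi=0$, this distance is $\Delta$. For $\phi>\phi_*$, the set is compact, and it misses the closed set $\mathcal P_0$ because $A\le\sigma/\sqrt{2\phi}<A_*$ on $B$. Pinsker's inequality now gives the finiteness claim.

For the limit, suppose that $d(q_n,\mathcal Q)\to0$ and $c(q_n)>\lambda>0$. It suffices to show that $c(\mathcal Q)\ge\lambda$. Choose $x_n\in B$ with
$$a(x_n)+\lambda D(q_n\|p_\infty^{x_n})<1 .$$
By (F3), the sequence $q_n^{-x_n}$ is tight. The sequence $x_n$ is bounded: either $B$ is compact, or $\mathcal Q$ is compact and then $q_n$ is tight as well. Along a subsequence, $x_n\to x\in B$ and $q_n\to q\in\mathcal Q$. Lower semicontinuity gives $a(x)+\lambda D(q\|p_\infty^x)\le1$. The divergence is positive, so $a(x)<1$ and $c(q)\ge\lambda$. □

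### D. Proof of Theorem 1(i)

We begin with two steps that also serve for part (ii).

*Reduction to fixed $\epsilon$.* We will show that, for each small $\epsilon$ and all large $\gamma$, Algorithm 1 is compliant and
$$C(p)\le(c^{[4\epsilon]}(p)+3\epsilon)\ell\qquad\text{for all }p\in\mathcal P_0.\tag{2}$$
We will also show the frequency bounds of (i) if $\phi=0$, and $f\le(\phi+\epsilon)\ell^2$ if $\phi>0$.

This suffices. Choose $\gamma_k\uparrow\infty$, $k\ge k_0$, such that these claims hold for $\epsilon=1/k$ and $\gamma\ge\gamma_k$. Use $\epsilon=1/k$ on $[\gamma_k,\gamma_{k+1})$ and apply Lemma 2. In (i), the probe for $\gamma_{k_0}$ is also compliant for every smaller $\gamma$.

*Two properties of Confirm($y$).* Consider a burst at time $t$. Put $x=Y_t-y$, and let $\hat p_{(j)}$ be the empirical law of the burst's first $n_j$ jitters, so that $\hat q_{(j)}=\hat p_{(j)}^{\,x}$.

First, an alarm at stage $j$ implies
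$$j\epsilon\,D_\epsilon(\hat p_{(j)})\ge1-a(x')\qquad\text{whenever }|x'-x|\le\epsilon.\tag{3}$$
Indeed, if $d(q,\hat p_{(j)})\le\epsilon$, then $d(q^{x'},\hat q_{(j)})\le2\epsilon$, so $c(q^{x'})\le j\epsilon$. Now use the point $x'$ in (1), together with $D(q^{x'}\|p_\infty^{x'})=D(q\|p_\infty)$.

Second, suppose that $p\in\mathcal P_0$ and $d(\hat q_{(j)},p)\le\epsilon$ for all $j\le J$. Then $c^{[3\epsilon]}(\hat q_{(j)})\le c^{[4\epsilon]}(p)$. Unless it is abandoned, the burst therefore raises the alarm within
$$n_*(p)=(c^{[4\epsilon]}(p)+\epsilon)\ell+1\tag{4}$$
measurements.

*The case $\phi=0$.* If $\sigma>0$, both the alarm rule and the abandonment rule are translation invariant. We may therefore take $Y\equiv0$, and the bursts are independent.

Put $\alpha_i=2e^{-3\cdot2^i}$, so that $\sum_{i\ge0}2^i\alpha_i<1/8$. By (F2), a pre-change burst passes the check at size $2^im_0$ with probability at most $\alpha_i$. Since $m_0\le7/\Delta^2$, its mean size is at most
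$$m_0\Big(1+\sum_i2^i\alpha_i\Big)\le8/\Delta^2 .$$
This gives the bound on $f$. If the schedule is continued past alarms, the strong law and Fatou's lemma give the bound on $\mathbb E_\infty[\hat\tau]$.

By (3) with $x'=0$ and Lemma 1, a pre-change burst raises the alarm with probability at most $e^{-\ell+o(\ell)}$. For large $\gamma$ this is at most $e^{-L}/2$. Hence $\mathbb E_\infty[T]\ge(\beta/2)\cdot2e^L=\gamma$.

A post-change burst is abandoned at size $2^im_0$ only if its empirical law is more than $\Delta/2$ from $p$. This has probability at most $\alpha_i$. The hypothesis of (4) fails with probability at most $2Je^{-2\epsilon^3\ell}$. For large $\gamma$, each post-change burst thus raises the alarm with a probability $\lambda\ge1/2$, and the mean delay is at most $\beta/(2\lambda)\le\beta$.

The mean size of a post-change burst is at most $\lambda n_*(p)+m_0/8+2Jn_Je^{-2\epsilon^3\ell}$. Wald's identity gives $C(p)\le n_*(p)+O(1)$ uniformly in $p$, which proves (2). The delay and cost bounds hold conditionally on any pre-change history, so they also cover the essential supremum used in [1]. □

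### E. Proof of Theorem 1(ii)

*Step 1: constants.* Put $\kappa=\sqrt{2\phi}/\sigma$ and $K_r(u)=D_r(p_\infty^{-u})$, so that $K_r\uparrow K$ as $r\downarrow0$. Let $I(x,\eta)$ be the segment between $0$ and $x$ with $(-\eta,\eta)$ removed. Choose $\eta\in(0,\epsilon/2]$ and then $r>0$ such that
$$4r\le\epsilon,\qquad10r\le d_\eta,\qquad8r<d(p_\infty,\mathcal P_0),$$
and
$$\kappa\int_{I(x',\eta)}\sqrt{K_{5r}(u)}\,du\ge a(x')-\epsilon\qquad\text{for all }x'\in\tfrac\epsilon2\mathbb Z.\tag{5}$$
Monotone convergence gives (5) at any finite set of points. Finitely many points suffice, because $a=1$ outside a bounded set and the left side increases with $|x'|$ on each half-line.

By Pinsker's inequality, $K_{5r}(u)\ge d_\eta^2/2$ for $|u|\ge\eta$. Choose $\delta>0$ and then an integer $R\ge2$ with
$$2\phi\delta\le\epsilon,\qquad128\sigma^2\delta\le r^2,\qquad\phi\delta(R-1)d_\eta^2/2\ge1 .$$

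Finally, let $\rho=\inf_{p\in\mathcal P_0}d(p*\pi,p_\infty*\pi)$. We claim that $\rho>0$. Otherwise a minimizing sequence is tight and has a limit point $p\in\mathcal P_0$ with $p*\pi=p_\infty*\pi$. The density of $\pi$ is proportional to $\exp(2\sigma^{-2}\int_0^yb)$ and has Gaussian tails. Its characteristic function is therefore analytic, with isolated zeros. This forces $p=p_\infty$, a contradiction.

Assign independent jitters in advance to all regular measurements and to a potential burst at the end of each block. All statistics are then defined whether or not the probe has stopped. Let $\hat p_k$ be the empirical law of the regular jitters in block $k$. Set $\hat p_k=p_\infty$ for $k\le0$, and $Y_t=W_t=0$ for $t\le0$. Let $H=h\lceil2\gamma/h\rceil$ be the forced alarm time. All estimates below are for large $\gamma$, uniformly in $k$, $\nu$ and $p$.

*Step 2: the baseline.* Let $G$ be the event that, on $[0,H+1]$, we have $|Y|\le\ell^{3/4}$ and $\sigma W$ oscillates by at most $r/2$ on each block.

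Write $b(Y_t)=-\theta_tY_t$ with $\theta_t\in[\theta,\Theta]$, and let $\omega_n$ be the oscillation of $W$ on $[n,n+1]$. Solving the linear equation for $Y_t-\sigma(W_t-W_n)$ gives
$$|Y_t|\le e^{-\theta(t-n)}|Y_n|+2\sigma\omega_n\qquad(n\le t\le n+1).$$
Hence $\sup|Y|$ is at most a constant times $\max_n\omega_n$. The first condition in $G$ thus fails with probability $O(H)e^{-\Omega(\ell^{3/2})}$.

By the reflection principle, the second condition fails on a given block with probability at most $4e^{-r^2/(32\sigma^2h)}\le4e^{-4\ell}$. There are $e^{(1-2\epsilon)\ell+o(\ell)}$ blocks, so
$$\mathbb P(G^c)\le e^{-2\ell}.$$
On $G$, the drift contributes $O(\ell^{-1/4})$ per block, so $Y$ oscillates by at most $r$ on each block.

*Step 3: the fallback.* The stored measurements have a spacing $\tau\in[\ell,\ell+h]$. Let $Y_i'$ be the value at time $i\tau$ of the solution restarted from $0$ at time $(i-1)\tau$, driven by the same $W$. The $Y_i'$ are independent copies of $Y_\tau$.

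Solutions driven by the same $W$ approach each other at exponential rate at least $\theta$. So the law of $Y_\tau$ tends to $\pi$, and $|Y_{i\tau}-Y_i'|\le e^{-\theta\ell}\ell^{3/4}$ on $G$ for $i\tau\le H$.

Consider a group completed by time $H$ whose jitters all have one law $q$. By (F1) and (F2), on $G$ its empirical law is at distance less than $\rho/2$ from $q*\pi$, except with probability $2e^{-\rho^2\ell^2/8}$. Outside these exceptional events, a pre-change group raises no alarm and a post-change group raises one.

*Step 4: false alarms.* Work under $\mathbb P_\infty$. Suppose that $G$ holds and that a burst at time $kh\le H$, with reference $y$, raises the alarm at stage $j$. Put $u_i=Y_{(k-i)h}-y$ and
$$\mathcal A=\sum_{i=2}^R\Big[\frac{(u_i-u_{i+1})^2}{2\sigma^2\delta}+\phi\delta\,D_r(\hat p_{k-i})\Big].$$

Let $2\le i\le R$, and let $u$ lie between $u_{i+1}$ and $u_i$. Then $Y$ stays within $r$ of $y+u$ during block $k-i$. Since $y$ is a reference, $d(\hat p_{k-i},p_\infty^{-u})\le4r$, and so
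$$D_r(\hat p_{k-i})\ge K_{5r}(u).\tag{6}$$
By the arithmetic–geometric mean inequality and (6), the $i$-th term of $\mathcal A$ is at least $\kappa\,|\int_{u_{i+1}}^{u_i}\sqrt{K_{5r}}\,|$.

Round $u_2$ toward zero to a point $x'\in\frac\epsilon2\mathbb Z$. Then $|x'-u_0|\le\epsilon/2+2r\le\epsilon$. There are two cases.

- If $|u_i|\ge\eta$ for all $2\le i\le R$, then (6) and the choice of $R$ give $\mathcal A\ge1$.
- Otherwise, the segments between consecutive points of $u_2,\dots,u_{R+1}$ cover $I(x',\eta)$, and (5) gives $\mathcal A\ge a(x')-\epsilon$.

In both cases, (3) yields $\mathcal A+j\epsilon D_\epsilon(\hat p_{(j)})\ge1-\epsilon$.

Let $w_i$ be the increment of $W$ over block $k-i$. On $G$ we have $u_i-u_{i+1}=\sigma w_i+O(\ell^{-1/4})$ and $|\sigma w_i|\le r$. Therefore
$$\sum_{i=2}^R\frac{w_i^2}{2\delta}+\sum_{i=2}^R\phi\delta\,D_r(\hat p_{k-i})+j\epsilon\,D_\epsilon(\hat p_{(j)})\ge1-\epsilon-o(1).\tag{7}$$

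For fixed $k$ and $j$, the $2R-1$ summands in (7) are independent and do not involve $y$. By the Gaussian tail bound and Lemma 1, there is a constant $M$ such that each summand $V$ satisfies $\mathbb P_\infty(V\ge v)\le\ell^Me^{-v\ell}$ for $0\le v\le1$. Hence $\mathbb E_\infty[e^{\ell\min(V,1)}]\le1+\ell^{M+1}$. Inequality (7) remains true when each summand is truncated at $1$. By Markov's inequality, it has probability at most $e^{-(1-\epsilon)\ell+o(\ell)}$.

Sum over the $J$ stages and the $e^{(1-2\epsilon)\ell+o(\ell)}$ blocks, and add the errors from Steps 2 and 3. This gives $\mathbb P_\infty(T<H)\to0$. In particular, $\mathbb E_\infty[T]\ge(1-o(1))H\ge\gamma$, and $\mathbb P_\infty(T\ge\nu)\ge1/2$ for all $\nu\le H$.

*Step 5: frequency.* Over $R+2$ consecutive blocks ending by time $H+1$, the oscillation of $Y$ exceeds $r$ with probability $e^{-\Omega(\ell)}$. This follows from Step 2 and the reflection principle. By (F2), the empirical jitter law of a block or burst stage with a single jitter law is more than $r$ from that law with probability $e^{-\Omega(\ell)}$.

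Under $\mathbb P_\infty$, outside such events, $d(\hat q_k,\hat q_{k-2})\le4r$ and no burst starts at $kh$. Thus
$$\mathbb E_\infty[N]\le(H/h)\big(m+n_Je^{-\Omega(\ell)}\big).$$
Together with Step 4, this gives $f\le(\phi+o(1))\ell^2$.

*Step 6: delay and cost.* Fix $\nu\le H$ and $p\in\mathcal P_0$, and let $k=\lceil\nu/h\rceil+1$. The blocks up to $k-2$ are pre-change. Block $k$ and the potential bursts at $(k-1)h$ and $kh$ are post-change. Let $E$ be the event that both of the following hold:

- $Y$ oscillates by at most $r$ over the blocks $k-R-1,\dots,k$.
- For each of these blocks except $k-1$, and for each stage of the two bursts, the empirical jitter law is within $r$ of the true one.

As in Step 5, $\mathbb P_{\nu,p}(E^c)\le e^{-\Omega(\ell)}$.

Suppose $E$ holds, and let $z$ be the value of $Y$ at either burst time. Every pre-change block $i$ in the window has $d(\hat q_i,p_\infty^z)\le2r$. So a nearest point of $r\mathbb Z$ to $z$ is a reference. Every reference $y$ satisfies $d(p_\infty^y,p_\infty^z)\le5r<d_\eta$, and hence $|y-z|<\eta$. Either burst, if started, therefore has $d(\hat q_{(j)},p)\le r+\eta\le\epsilon$ for all $j$, and (4) applies. Moreover,
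$$d(\hat q_k,\hat q_{k-2})\ge d(p,p_\infty)-4r>4r,$$
so a burst starts at $kh$ unless the probe has already stopped. On $E\cap\{T\ge\nu\}$ we conclude that
$$T-\nu\le2h,\qquad N-n_\nu\le2m+n_*(p).$$

By Step 3, $(T-\nu)^+=O(\ell^3)$ except with probability $2e^{-2\ell}$. We always have $T\le H\le e^\ell$, and the number of post-change measurements is at most $O(\ell^2)(1+(T-\nu)^+)$. Hence $E^c$ contributes $o(1)$ to both the mean delay and the mean cost. Conditioning on $T\ge\nu$ at most doubles these contributions.

The conditional mean delay is thus at most $2h+o(1)\le\beta$. Since $2m\le\epsilon\ell+2$, the bound (2) holds as well. □

### F. Proof of Theorem 1(iii)

We compare a real change with a baseline that moves by $x$ just before $\nu$. Fix $p\in\mathcal P_0$ and $x\in\mathcal S$. Let $w\ge0$ be bounded as $\gamma\to\infty$. Let $g$ be monotone and absolutely continuous, with $g(0)=0$ and $g=x$ on $[w,\infty)$. Assume that
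$$\mathcal E=\frac1{2\sigma^2}\int\dot g^2<\infty .$$
If $\sigma=0$, take $w=0$, $g=0$ and $\mathcal E=0$. With the convention $0\cdot\infty=0$, we claim that
$$\mathcal E+f\int_0^wK(g(t))\,dt+C(p)D(p\|p_\infty^x)\ge L-O(\sqrt L)\tag{8}$$
whenever the integral is finite, and that in all cases
$$\mathcal E+C(p)D(p\|p_\infty^x)\ge(1-fw)L-O(\sqrt L).\tag{9}$$

*Two laws.* For large $H$, let $\Gamma=\mathbb E_\infty[\min(T,H)]\ge\gamma/2$ and
$$f_H=\mathbb E_\infty[\#\{i\le N:t_i\le H+w\}]/\Gamma .$$
Since $\mathbb E_\infty[\min(T,H+w)]/\Gamma\to1$, we have $\liminf_Hf_H=f$.

Draw $u\in[0,H]$ with density $\mathbb P_\infty(T\ge u)/\Gamma$, and set $\nu=u+w$. Record $u$, the seed, and the baseline and measurements up to time $\nu+\sqrt L$. Let $P$ be the law of this record under $\mathbb P_\infty(\cdot\mid T\ge u)$. Let $Q$ be its law under $\mathbb P_{\nu,p}(\cdot\mid T\ge u)$ when the recorded baseline is replaced by $Y_t+g((t-u)^+)$. The measurements are left unchanged.

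*Upper bound on $D(Q\|P)$.* The event $\{T\ge u\}$ is determined by the record before $u$, and this part has the same law under $P$ and $Q$. We apply the chain rule to the rest, revealing the baseline first and then the measurements in order.

1. By Girsanov's theorem, the baseline contributes at most
$$\frac1{2\sigma^2}\int_0^{w+\sqrt L}(|\dot g|+\Theta|g|)^2\,dt=\mathcal E+O(\sqrt L).$$
It contributes nothing if $\sigma=0$.
2. A measurement at $t_i\in[u,\nu)$ contributes $K(g(t_i-u))$. These measurement times are distributed as under $\mathbb P_\infty$. By Fubini's theorem in $u$, the total is at most $f_H\int_0^wK(g(t))\,dt$.
3. Each later measurement contributes $D(p\|p_\infty^x)$. The total is at most $C(p)D(p\|p_\infty^x)$.

*Lower bound on $D(Q\|P)$.* Let $F=\{\nu\le T\le\nu+\sqrt L\}$. Fubini's theorem gives $P(F)\le\sqrt L/\Gamma$. Compliance and Markov's inequality give
$$Q(F)\ge\Big(1-\frac\beta{\sqrt L}\Big)\frac1\Gamma\int_0^H\mathbb P_\infty(T\ge u+w)\,du\ge\Big(1-\frac\beta{\sqrt L}\Big)\Big(1-\frac w\Gamma\Big).$$
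By data processing,
$$D(Q\|P)\ge Q(F)\log\frac1{P(F)}-\log2\ge L-O(\sqrt L).$$
Letting $H\to\infty$ along a sequence with $f_H\to f$ proves (8).

For (9), let $B$ be the event that a measurement falls in $[u,\nu)$. It is determined by the record before $u$, and $Q(B)\le f_Hw$. On $B$, erase all measurements from time $u$ onward. This removes contribution 2 and does not increase the others. Repeating the lower bound with $F\setminus B$ in place of $F$ gives (9).

*First claim.* If $\sigma=0$, it follows directly from (9). If $\sigma>0$ and $f=o(L)$, let $g$ be linear on $[0,w]$ with $w=(L(f+1))^{-1/2}$. Then $fw\to0$ and $\mathcal E=o(L)$. So (9) gives $C(p)D(p\|p_\infty^x)\ge(1-o(1))L$ for every $x$. This excludes $p=p_\infty^x$ and proves $\liminf C(p)/L\ge c_0(p)$.

*Second claim.* Let $A(x)<\infty$. Let $g$ travel from $0$ to $x$ with speed
$$v(z)=\sigma\sqrt{2(f+1)K(z)+1}$$
at position $z$. That is, $g$ is the inverse of $z\mapsto|\int_0^z1/v|$. Since $v$ is finite almost everywhere between $0$ and $x$, this inverse is absolutely continuous. Also $w\le|x|/\sigma$. A change of variables gives
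$$\mathcal E+(f+1)\int_0^wK(g(t))\,dt\le\frac1{\sigma^2}\Big|\int_0^xv\Big|\le\frac{\sqrt{2(f+1)}\,A(x)+|x|}\sigma.\tag{10}$$
Substituting in (8),
$$\frac{\sqrt{2f}}\sigma A(x)+C(p)D(p\|p_\infty^x)\ge L-O(\sqrt L).$$
For $p=p_\infty^x\in\mathcal P_0$ this gives $\phi\ge\sigma^2/(2A(x)^2)$, and hence $\phi\ge\phi_*$. For general $p$, divide by $L$ and take the supremum over all $x$ with $a_\phi(x)<1$. This gives $\liminf C(p)/L\ge c_\phi(p)$. □

### G. Proof of Proposition 1

We may assume that $A(x)+A(x-\mu)<\infty$. Repeat the proof of (8) with $p=p_\infty^\mu$, but let $g$ keep moving after time $w$. It travels from $0$ to $x$ with speed $v(z)$, arriving at time $w$. It then travels from $x$ to $\mu$ with speed $v(z-\mu)$ and stays there. The whole journey takes time at most $|\mu|/\sigma$.

Only contribution 3 changes form. A measurement at $t_i\ge\nu$ now contributes $K(g(t_i-u)-\mu)$. The density of $u$ is nonincreasing on $[0,H]$ and bounded by $1/\Gamma$. Its sum over any grid of spacing $1/f$ is therefore at most $f+1/\Gamma\le f+1$. Hence contribution 3 is at most $(f+1)\int_w^\infty K(g(t)-\mu)\,dt$.

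Applying (10) to both parts of the journey gives
$$\frac{\sqrt{2(f+1)}}\sigma\big(A(x)+A(x-\mu)\big)\ge L-O(\sqrt L),$$
which proves the proposition. □
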